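# Unobserved Treatment Effect Heterogeneity and the Reflection Problem: Identification and Minimax Rates in Randomized Group Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mean outcomes cannot separate endogenous from contextual peer effects when the latter are unrestricted. This paper shows when unobserved heterogeneity in the response to a randomized treatment can. We consider independent groups of fixed size with light-tailed unobservables. The groups share an unknown stable matrix of endogenous effects and an arbitrary nonrandom contextual effect. Suppose that members are independent given a latent group effect of any dimension, and that each has a *twin*, another member with the same conditional distribution. Then the whole matrix is point identified, among all models with arbitrarily dependent unobservables, if and only if no member's treatment merely translates the outcome distribution. With no restriction on dependence, the same condition is necessary and sufficient for the identified set to be finite.

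We also find the minimax rate. Suppose that unobservables are bounded, that each member has two twins, and that treatment, net of its average effect, moves one of the first $r$ conditional moments by at least $\eta$ in $L^2$. The minimax error from $N$ groups is then of order $(N\eta^4)^{-1/(4r-2)}$ for small $\eta\ge N^{-\gamma}$, $\gamma<1/4$. One kernel estimator attains this rate without knowing $r$ or $\eta$. The lower bound holds even on a known complete network.

**Keywords:** heterogeneous treatment effects, minimax rates, peer effects, reflection problem, RKHS.
**JEL classification:** C14, C21, C31.

## 1 Introduction

When an intervention reaches people who did not receive it, researchers want to know how it travelled. In Cai et al. (2015), for example, information sessions about weather insurance affected the friends of those who attended. A spillover may operate through the outcomes of peers, which is an *endogenous* effect, or directly through their treatments, which is a *contextual* effect. Only the first multiplies the impact of other policies. Manski (1993) showed that average outcomes in groups cannot distinguish the two, and randomization does not remove this *reflection problem*. Covariances are hard to use as well, because peers share unobserved environments.

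To see what else an experiment reveals, picture many groups of three farmers, and plot the three test scores of each group as a point in space. Now treat the first farmer. If her response is the same in every group, the cloud of points is translated, and a contextual effect can explain any translation. If her response varies, the cloud is also deformed. Apart from a common translation, every point moves in one direction, the one in which her own outcome propagates through the network. Viewed along that direction, the centered treated and control clouds look identical. The question is whether any other direction has this property.

Our starting point is Zhou (2025), who adds a heterogeneous response $f(X_i)Z_i$ to the linear-in-means model and uses the responses of peers as instruments. That analysis requires an observed network $G$, observed covariates $X$, and linear independence of $I,G,G^2$. We show that, when the experiment is replicated across groups, heterogeneity identifies the endogenous effects without these three requirements. It does so even when contextual effects are an arbitrary function of the treatment vector, and responses are correlated with baseline outcomes and across members. The main restriction we keep from that model is that contextual effects are nonrandom.

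The first contribution is a characterization of identification under light tails (Theorem 2.1). Call a treatment a *pure shift* if it only translates the distribution of the outcome vector. If some member's treatment is a pure shift, a continuum of peer matrices fits the data. Otherwise only finitely many do, whatever the dependence among unobservables. Exactly one does if, in addition, the unobservables are i.i.d. given a latent group effect, or more generally if they are conditionally independent and each member has a twin.

The second contribution is the exact rate at which the matrix can be learned (Theorems 4.1 and 4.2). Take bounded unobservables, two twins per member, and heterogeneity of size $\eta$ within the first $r$ moments. For small $\eta\ge N^{-\gamma}$ with $\gamma<1/4$, the minimax error is of order

$$(N\eta^4)^{-1/(4r-2)}.$$

For fixed $\eta$, this is $N^{-1/2}$ if the average response varies across groups, $N^{-1/6}$ if only the second moment is guaranteed to move, and $N^{-1/10}$ if only the third is. We also give a confidence set that is valid in finite samples for bounded, arbitrarily dependent unobservables. It shrinks at the minimax rate on each of these classes.

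Section 2 presents the model and its identification. Section 3 describes the estimator, and Section 4 gives the upper and lower bounds. Section 5 treats known networks and smaller designs, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

One line of work identifies peer effects from conditional means. Lee (2007) uses variation in group size, Bramoullé et al. (2009) use intransitivity, and Blume et al. (2015) use known absent links. De Paula et al. (2020) recover an unknown network from repeated observations, as we do. They require that one network govern both endogenous and contextual effects, and that its square have a nonconstant diagonal, which excludes equally weighted complete groups. In our model, means carry no information about endogenous effects. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study slow rates caused by growing degrees. Our slow rates arise at a fixed group size.

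A second line uses variances, as in Rigobon (2003) and Lewbel (2012). For peer effects, the closest papers are Graham (2008) and Kuersteiner et al. (2023), who compare types of groups and assume an additive group effect whose variance is the same across types. Zeng (2026) uses a quadratic moment implied by independent idiosyncratic errors. Here the group effect can change the entire distribution of a member's baseline and of her response.

The closest result in causal discovery is that of Rothenhäusler et al. (2015), who identify a linear cyclic system from covariance changes under random shifts. They do not need to know which variables are shifted. They do require the shifts to be uncorrelated with the noise and with each other, which we do not. Leyes Carreno et al. (2024) and Tramontano et al. (2024) exploit non-Gaussianity under independence restrictions. Our identification results cover Gaussian and non-Gaussian unobservables alike.

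Several of our tools have precedents. Determining a distribution from its projections goes back to Rényi (1952). Distinct distributions that share finitely many projections are built in tomography from switching components (Gardner, 2006), and our counterexamples use this device. Our criterion is the kernel distance of Gretton et al. (2012), and Saengkyongam et al. (2022) use a kernel criterion to exploit independent instruments. Heinrich and Kahn (2018) find an exponent of the same form as ours for finite mixtures, together with a gap between pointwise and minimax rates.

## 2 Methodology

### 2.1 Model of Interference

A group has $m\ge2$ members, indexed by their positions. Under the assignment $z\in\{0,1\}^m$, its outcome vector solves

$$Y(z)=BY(z)+\mu(z)+U(z),\qquad U(z)=\big(U_1(z_1),\dots,U_m(z_m)\big)^\top. \tag{1}$$

The unknown matrix $B$ holds the endogenous effects. The unknown nonrandom function $\mu:\{0,1\}^m\to\mathbb R^m$ holds intercepts, average direct effects and contextual effects. The random pair $(U_i(0),U_i(1))$ is the *type* of member $i$, and $\tau_i=U_i(1)-U_i(0)$ is the unobserved part of her response. We observe $N$ i.i.d. copies of $(Y,Z)$, where $Y=Y(Z)$.

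Let $\|\cdot\|_\infty$ be the maximum absolute row sum. Let $\mathcal B$ be the set of $m\times m$ matrices $A$ with zero diagonal and $\|A\|_\infty<1$.

**Assumption 2.1** (Experiment)**.**

(2.1a) $B\in\mathcal B$.

(2.1b) $Z$ is independent of the types, and $\mathbb P(Z=z)>0$ for all $z$.

(2.1c) For some $a>0$ and all $i$ and $d\in\{0,1\}$, $\mathbb EU_i(d)=0$ and $\mathbb Ee^{a|U_i(d)|}<\infty$.

**Remark 2.1.** Assumption 2.1 allows any dependence among the $2m$ unobservables, and the zero mean is a normalization. The substantive restriction in (1) is that the *random* part of the response to $z_j$ enters only the equation of member $j$. Some restriction of this kind is necessary, since every $B$ would fit the data if $\mu(z)$ were an unrestricted random vector.

A *structure* consists of $B$, $\mu$ and the joint law of the types. The *identified set* $\mathcal I$ consists of the peer matrices of all structures that satisfy Assumption 2.1 and generate the observed law of $(Y,Z)$. Once $B$ is known, so are $\mu(z)=(I-B)\mathbb E[Y\mid Z=z]$ and the law of each $U(z)$.

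Write $\tilde Y(z)=Y(z)-\mathbb EY(z)$, whose law is observed. Let $e_j$ be the $j$-th unit vector and put $v_j(A)=(I-A)^{-1}e_j$. For $z_j=0$, define $\Delta_jF(z)=F(z+e_j)-F(z)$. Then (1) gives

$$\Delta_j\tilde Y(z)=\tau_j\,v_j(B). \tag{2}$$

### 2.2 Heterogeneity and Correlated Effects

**Definition 2.1** (Pure shift)**.** The treatment of $j$ is a *pure shift* if $\tilde Y(z+e_j)$ and $\tilde Y(z)$ have the same law for every $z$ with $z_j=0$. Otherwise, $k_j$ denotes the lowest order at which their moments differ for some such $z$.

Under (2.1c), moments determine laws, so $k_j$ is finite. Being a pure shift is a property of the observed distribution. It holds exactly when the data are compatible with a constant effect for member $j$.

**Assumption 2.2** (Correlated effects)**.**

(2.2a) The types are independent conditional on some unobserved random element $\xi$.

(2.2b) Every member $j$ has a *twin*: a member $k\ne j$ whose type has, almost surely, the same conditional law given $\xi$.

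**Remark 2.2.** The leading case is that members are drawn independently from a distribution specific to their group, so that all are twins. This distribution may vary across groups in any way, which accommodates sorting and common shocks. A group may also consist of several unknown communities with dependent community effects. Twins need not have the same network position, the same average effect or the same realized type. The researcher need not know who they are.

Under (2.2a), we measure heterogeneity by

$$D_{j,l}=\mathbb E\big[U_j(1)^l-U_j(0)^l\mid\xi\big],\qquad \sigma_{j,l}=\big(\mathbb ED_{j,l}^2\big)^{1/2}.$$

Thus $\sigma_{j,1}$ is the standard deviation, across groups, of the conditional average response. By Jensen's inequality, $\sigma_{j,2}\ge|\operatorname{Var}U_j(1)-\operatorname{Var}U_j(0)|$.

### 2.3 Identification

**Theorem 2.1** (Identification)**.** *Suppose Assumption 2.1 holds.*

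*(i) If some treatment is a pure shift, then $\mathcal I$ is uncountable.*

*(ii) If no treatment is a pure shift, then $|\mathcal I|\le\prod_jk_j$.*

*(iii) If the true structure satisfies Assumption 2.2, then $\mathcal I=\{B\}$ if and only if no treatment is a pure shift.*

*(iv) If for every $j$ there is $k\ne j$ with $\operatorname{Cov}(\tau_j,\tau_k)\neq0$, then $\mathcal I=\{B\}$.*

Only part (iii) uses Assumption 2.2, and it does not impose that assumption on competing structures.

**Remark 2.3.** By (2), the covariance matrix $\Sigma(z)$ of $Y(z)$ satisfies

$$\Delta_j\Sigma(z)=v_jw^\top+wv_j^\top,\qquad w=\operatorname{Cov}(Y(z),\tau_j)+\tfrac12\operatorname{Var}(\tau_j)v_j,$$

where $v_j=v_j(B)$. A variance contrast therefore cannot tell the propagation vector $v_j$ from the vector $w$, which reflects correlated effects. The proof of (iii) uses a difference in differences instead. If $j$ and $k$ are twins and $r$ is the first order with $\sigma_{j,r}>0$, then for all $t\in\mathbb R^m$,

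$$\Delta_j\Delta_k\,\mathbb E\big(t^\top\tilde Y(0)\big)^{2r}=\binom{2r}{r}\sigma_{j,r}^2\,(t^\top v_j)^r(t^\top v_k)^r. \tag{3}$$

The group effect enters only through a positive scalar. Factoring the observed polynomial on the left reveals the two directions.

**Remark 2.4.** The model of Zhou (2025), replicated on a common network, has

$$B=\beta G,\qquad \mu(z)=\delta Gz+(\mathbb Ef)z,\qquad U_i(d)=\epsilon_i+d\,\big(f(X_i)-\mathbb Ef\big).$$

Take $(X_i,\epsilon_i)$ i.i.d., with $f$ bounded, $\epsilon_i$ sub-Gaussian and $\mathbb E[\epsilon_i\mid X_i]=0$. With $\xi$ constant, all members are twins and $\sigma_{j,2}=\operatorname{Var}f(X_j)$. Hence $\beta G$ and $\delta G$ are identified whenever $f(X_i)$ is nondegenerate. This holds on every network, with neither $G$ nor $X$ observed. It includes the complete network and the disjoint pairs that violate the identification condition of that paper.

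## 3 Estimation

### 3.1 Projected Kernel Distance

We use the kernel $K(x,y)=\exp(x^\top y)$, whose feature map $\Phi(y)=(y^{\otimes n}/\sqrt{n!})_{n\ge0}$ records all moments. Let $\Pi_j(A)$ be the orthogonal projection of $\mathbb R^m$ onto $v_j(A)^\perp$. Define

$$T(A)=\max_j\max_{z:\,z_j=0}\Big\|\Delta_j\,\mathbb E\,\Phi\big(\Pi_j(A)\tilde Y(z)\big)\Big\|. \tag{4}$$

This is finite for bounded types. It compares the treated and control distributions as seen along the directions implied by $A$. By (2), $T(B)=0$.

### 3.2 Estimating Algorithm

Fix $\rho\in(0,1)$ and let $\mathcal B_\rho=\{A\in\mathcal B:\|A\|_\infty\le\rho\}$.

**Algorithm 1.**

1. Sort the groups into cells by their assignment $z$, and subtract the cell mean from each outcome vector.
2. Define $\hat T(A)$ by replacing the expectations in (4) with cell averages over these centered vectors. An empty cell has average zero.
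3. Return a measurable minimizer $\hat B$ of the continuous function $\hat T$ on the compact set $\mathcal B_\rho$.
4. Return the confidence set $\hat{\mathcal C}=\{A\in\mathcal B_\rho:\hat T(A)\le2\sqrt{C_0/(\alpha N)}\}$, with $C_0$ given in Lemma B.1.

Each squared norm in $\hat T$ is a finite double sum of kernel evaluations. The constant $C_0$ is explicit but very conservative. The minimization is not convex, and our results concern the global minimizer.

## 4 Theoretical Results

### 4.1 Risk Bound

**Assumption 4.1** (Regularity)**.** $B\in\mathcal B_\rho$, $|U_i(d)|\le1$ for all $i,d$, and $\mathbb P(Z=z)\ge p_0>0$ for all $z$.

**Assumption 4.2** (Heterogeneity of order $r$ and size $\eta$)**.**

(4.2a) Condition (2.2a) holds, and every member has at least two twins.

(4.2b) $\max_{1\le l\le r}\sigma_{j,l}\ge\eta>0$ for every $j$.

For a given design, let $\mathcal M(r,\eta)$ be the class of structures that satisfy Assumptions 2.1, 4.1 and 4.2. Condition (4.2a) holds for conditionally i.i.d. types whenever $m\ge3$.

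**Theorem 4.1.** *Suppose Assumptions 2.1 and 4.1 hold, and let $\alpha\in(0,1)$. Below, $C$ depends only on $(m,r,\rho,p_0)$.*

*(i) For every $N$, $\mathbb P(B\in\hat{\mathcal C})\ge1-\alpha$.*

*(ii) If Assumption 4.2 holds, then*

$$\mathbb E\|\hat B-B\|_\infty\le C(N\eta^4)^{-1/(4r-2)}.$$

*Moreover, with probability at least $1-\alpha$, the set $\hat{\mathcal C}$ contains $B$ and has diameter at most $C(\alpha N\eta^4)^{-1/(4r-2)}$.*

*(iii) If instead every $j$ has some $k\ne j$ with $|\operatorname{Cov}(\tau_j,\tau_k)|\ge\eta^2$, then the conclusions of (ii) hold with $r=1$.*

**Remark 4.1.** Part (iii) needs no conditional independence. Correlated effects are usually an obstacle to estimating peer effects, but correlation in the responses to treatment delivers the parametric rate.

### 4.2 Minimax Lower Bound

Let $J$ be the $m\times m$ matrix of ones, and let $G_c=(J-I)/(m-1)$ be the complete network.

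**Theorem 4.2.** *Fix $m\ge3$, $r\ge1$, $\rho\in(0,1)$ and $\gamma\in(0,1/4)$. There are $c,\eta_0>0$ such that, for every design allowed by Assumption 4.1 and whenever $N^{-\gamma}\le\eta\le\eta_0$,*

$$\inf_{\check B}\sup_{\mathcal M(r,\eta)}\mathbb E\|\check B-B\|_\infty\ge c\,(N\eta^4)^{-1/(4r-2)},$$

*where the infimum is over all estimators. The bound remains true if it is known that $B=\beta G_c$ for a scalar $\beta\ge0$, that types are conditionally i.i.d., and that there are no contextual effects.*

The two theorems determine the minimax rate, and show that $\hat B$ attains it for all $r$ at once. At a fixed group size, an unknown network and arbitrary nonrandom contextual effects cost only a constant factor.

**Remark 4.2.** Consider a fixed structure satisfying (4.2a) in which the first nonzero $\sigma_{j,l}$ occurs at $l=r$ for every $j$. Inequality (6) below then gives the faster rate $N^{-1/(2r)}$. The hardest structures are different. In them, treatment moves the $l$-th conditional moment by about $\eta s^{r-l}$, where $s$ is the distance between two competing peer effects. The contributions of orders $2,\dots,r$ can be matched exactly under the two peer effects. The first-order contribution has a random sign, so it is visible only through its square. The observed laws then differ by about $(\eta s^{r-1})^2s=\eta^2s^{2r-1}$, which explains the exponent.

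## 5 Extensions

### 5.1 Known Network

Suppose $B=\beta G$ with $|\beta|<1$, where $G$ is known, has zero diagonal and no zero column, and satisfies $\|G\|_\infty\le1$. Let $\mathcal I_G=\{b\in(-1,1):bG\in\mathcal I\}$. One heterogeneous member is now enough.

**Proposition 5.1.** *Suppose Assumption 2.1 holds.*

*(i) If all treatments are pure shifts, then $\mathcal I_G=(-1,1)$.*

*(ii) If the treatment of some $j$ is not a pure shift, then $|\mathcal I_G|\le k_j$. If also (2.2a) holds and $j$ has a twin, then $\mathcal I_G=\{\beta\}$.*

*(iii) Every set of $k\ge2$ points in $(-1,1)$ equals $\mathcal I_G$ for some structure with $k_1=\dots=k_m=k$.*

Part (iii) shows that the bound in (ii) is sharp. It also shows that Assumption 2.2 cannot simply be dropped from Theorem 2.1(iii).

### 5.2 Smaller Designs

The proof of Theorem 4.1 uses only the assignments $0$, $e_j$ and $e_j+e_k$. The theorem therefore remains true if the design gives probability at least $p_0$ to just these $O(m^2)$ assignments, with the maximum in (4) restricted accordingly. No group needs more than two treated members. The proof of Theorem 4.2 applies to every design, so these designs are rate optimal.

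## 6 Conclusion

In replicated experiments with linear endogenous effects and nonrandom contextual effects, the way a treatment deforms the outcome distribution records how outcomes propagate. With light tails and conditionally i.i.d. members, this identifies the peer matrix unless some treatment is indistinguishable from a constant effect. For bounded types in groups of at least three, the minimax rate is set by the number of moments needed to detect the heterogeneity. We have not determined the rate for pairs when $r\ge2$, the best dependence on group size, or what can be learned from a single large network.

## Appendix A Proof of Identification Results

### A.1 Theorem 2.1: Identification

**Lemma A.1.** *Let $A,A'\in\mathcal B$.*

*(a) The $j$-th entry of $v_j(A)$ is strictly the largest in absolute value.*

*(b) If $v_j(A)$ is proportional to $v_j(A')$ for every $j$, then $A=A'$.*

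*(c) If $A\in\mathcal I$, then $t^\top v_j(A)$ divides the polynomial $t\mapsto\Delta_j\mathbb E(t^\top\tilde Y(z))^n$, for all $n$ and all $z$ with $z_j=0$.*

*Proof.* (a) The vector $x=v_j(A)$ is nonzero and solves $x=Ax+e_j$. For $i\ne j$, this gives $|x_i|\le\|A\|_\infty\|x\|_\infty<\|x\|_\infty$.

(b) We have $(I-A')^{-1}=(I-A)^{-1}\Theta$ for a diagonal matrix $\Theta$, so $I-A=\Theta(I-A')$. Comparing diagonals gives $\Theta=I$.

(c) The polynomial depends only on the observed law. Applying (2) to a structure with matrix $A$ shows that it vanishes on the hyperplane $t^\top v_j(A)=0$. ∎

**Proof of Theorem 2.1**

*Part (i).* Let the treatment of $j$ be a pure shift. Replace the $j$-th column of $(I-B)^{-1}$ with a nearby vector $v$, and call the result $M$. Let $\Theta$ be the diagonal part of $M^{-1}$, and set $A=I-\Theta^{-1}M^{-1}$. This matrix has zero diagonal and tends to $B$ as $v\to v_j(B)$, so $A\in\mathcal B$ for $v$ close enough. Also $v_j(A)=\Theta_{jj}v$, and $v_k(A)=\Theta_{kk}v_k(B)$ for $k\ne j$. Define

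$$U'(z)=(I-A)\tilde Y(0)+\sum_{k\ne j}z_k\tau_k\Theta_{kk}^{-1}e_k,\qquad \mu'(z)=(I-A)\mathbb EY(z).$$

The $i$-th entry of $U'(z)$ depends on $z$ only through $z_i$, and (2.1c) holds. Moreover $(I-A)^{-1}U'(z)=\tilde Y(z-z_je_j)$, which has the law of $\tilde Y(z)$. Hence $A\in\mathcal I$. Different directions $v$ give different matrices, so $\mathcal I$ is uncountable.

*Part (ii).* For each $j$, one of the polynomials in Lemma A.1(c) is nonzero of degree $k_j$. It has at most $k_j$ linear factors up to scale. So $v_j(A)$ takes at most $k_j$ directions as $A$ ranges over $\mathcal I$. Lemma A.1(b) gives the bound.

*Part (iii).* Necessity follows from (i). For sufficiency, fix $j$ and a twin $k$. Suppose that all $\sigma_{j,l}$ vanish. Then, almost surely, $U_j(0)$ and $U_j(1)$ have the same conditional moments and finite conditional exponential moments, and hence the same conditional law. By (2.2a), the treatment of $j$ would be a pure shift. So there is a first order $r$ with $\sigma_{j,r}>0$.

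Conditional independence and $D_{k,l}=D_{j,l}$ give, at $z=0$,

$$\Delta_j\Delta_k\,\mathbb E\prod_iU_i(z_i)^{n_i}=\mathbb E\Big[D_{j,n_j}D_{j,n_k}\prod_{i\ne j,k}\mathbb E[U_i(0)^{n_i}\mid\xi]\Big]. \tag{5}$$

This vanishes unless $n_j,n_k\ge r$. Among monomials of degree $2r$, only $U_j^rU_k^r$ survives, and it contributes $\sigma_{j,r}^2$. Since $t^\top\tilde Y(z)=\sum_i(t^\top v_i(B))U_i(z_i)$, the multinomial theorem gives (3).

Let $A\in\mathcal I$. The left side of (3) is the difference of the polynomials of Lemma A.1(c) at $z=e_k$ and $z=0$, so $t^\top v_j(A)$ divides it. Hence $v_j(A)$ is proportional to $v_j(B)$ or to $v_k(B)$. Lemma A.1(a) rules out the second case. This holds for every $j$, so $A=B$ by Lemma A.1(b).

*Part (iv).* By (2),

$$\Delta_j\Delta_k\mathbb E(t^\top\tilde Y(0))^2=2\operatorname{Cov}(\tau_j,\tau_k)\,(t^\top v_j(B))(t^\top v_k(B)).$$

The preceding paragraph applies with this identity in place of (3). ∎

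### A.2 Proposition 5.1: Known Network

*Proof.* (i) The law of $\tilde Y(z)$ does not depend on $z$. For any $b$, take $U'(z)=(I-bG)\tilde Y(0)$ and $\mu'(z)=(I-bG)\mathbb EY(z)$.

(ii) Suppose $v_j(bG)=a\,v_j(b'G)$. Multiplying by the commuting matrices $I-bG$ and $I-b'G$ gives $(I-b'G)e_j=a(I-bG)e_j$. The $j$-th entry gives $a=1$, and then $Ge_j\ne0$ gives $b=b'$. So the direction of $v_j(bG)$ determines $b$. The proofs of Theorem 2.1(ii) and (iii), applied to this one $j$, give both claims.

(iii) Let $b_1,\dots,b_k$ be the given points. Independently across $j$, draw signs $(s_{j1},\dots,s_{jk})$ uniformly subject to $\prod_as_{ja}=(-1)^{z_j}$. Prescribe the law of $Y(z)$ to be that of $\sum_{j,a}s_{ja}v_j(b_aG)$. It has mean zero because $k\ge2$.

Fix $a$. Reversing the sign $s_{ja}$ switches between the two parities. So, with $Y(0)$ and the signs drawn at $z=0$, the vector

$$Y(0)-2\sum_jz_js_{ja}v_j(b_aG)$$

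has the prescribed law for every $z$. It solves (1) with $B=b_aG$, $\mu=0$ and $\tau_j=-2s_{ja}$. Hence every $b_a$ lies in $\mathcal I_G$.

The expectation $\mathbb E\prod_as_{ja}^{n_a}$ depends on $z_j$ only if all $n_a$ are odd. Thus moments of order below $k$ do not depend on $z$, while

$$\Delta_j\mathbb E(t^\top Y(z))^k=-2\,k!\prod_at^\top v_j(b_aG)$$

is a nonzero polynomial. So $k_j=k$, and by (ii) there are no other points in $\mathcal I_G$. ∎

## Appendix B Proof of Main Theorems

### B.1 Risk Bound

In this subsection, Assumptions 2.1 and 4.1 hold, and $C$ depends only on $(m,r,\rho,p_0)$.

**Lemma B.1.** *Let $b=2\sqrt m/(1-\rho)$ and $C_0=2^{m+2}(1+b^2)^2e^{b^2}/p_0$. There is a random variable $\varepsilon_N$ with $\mathbb E\varepsilon_N^2\le C_0/N$ such that $\sup_A|\hat T(A)-T(A)|\le2\varepsilon_N$.*

*Proof.* Let $\Psi_z=\mathbb E\Phi(\tilde Y(z))$, let $\hat\Psi_z$ be its version from Algorithm 1, and put $\varepsilon_N=\max_z\|\hat\Psi_z-\Psi_z\|$. For an orthogonal projection $\Pi$, the operator $\bigoplus_n\Pi^{\otimes n}$ is a contraction that maps $\Phi(y)$ to $\Phi(\Pi y)$. This gives the uniform bound.

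Outcomes centered at the true mean or at the cell mean lie in the Euclidean ball of radius $b$. On that ball, $\|\Phi\|^2\le e^{b^2}$. The squared norm of the derivative of $\Phi$ at $y$ in a unit direction $x$ is $(1+(x^\top y)^2)e^{\|y\|^2}\le(1+b^2)e^{b^2}$. Condition on the cell size $N_z=n\ge1$, and separate sampling error from centering error. This gives

$$\mathbb E\big[\|\hat\Psi_z-\Psi_z\|^2\mid N_z=n\big]\le\frac{2e^{b^2}+2(1+b^2)e^{b^2}b^2}{n}\le\frac{4(1+b^2)^2e^{b^2}}{n+1}.$$

The last bound also holds for $n=0$. Since $N_z$ is binomial, $\mathbb E(N_z+1)^{-1}\le1/(Np_0)$. Summing over the $2^m$ cells completes the proof. ∎

**Lemma B.2** (Stability)**.** *Under Assumption 4.2, every $A\in\mathcal B_\rho$ satisfies*

$$\eta^2\|A-B\|_\infty^{2r-1}\le C\,T(A).$$

*Under the condition of Theorem 4.1(iii), the same holds with $r=1$.*

*Proof.* **Step 1: Reduce to one entry.** Let $Q=(I-B)(I-A)^{-1}$, whose entries are bounded by $2/(1-\rho)$. Put $\omega=\max_{i\ne j}|Q_{ij}|$. The diagonal of $Q(I-A)=I-B$ gives $|Q_{ii}-1|\le m\omega$. Since $A-B=(Q-I)(I-A)$, we have $\|A-B\|_\infty\le C\omega$. We may therefore assume $\omega>0$.

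Choose $i\ne j$ with $|Q_{ij}|=\omega$, and put $q=Qe_j=(I-B)v_j(A)$. Since $j$ has two twins, it has a twin $k\notin\{i,j\}$.

**Step 2: Construct test functions.** Define

$$L_1=q_iU_j-q_jU_i,\qquad L_2=U_k-(q_k/q_i)U_i.$$

Both coefficient vectors are orthogonal to $q$. They are bounded because $|q_k|\le|q_i|$. As $U=(I-B)\tilde Y$, we can write $L_1=t_1^\top\tilde Y$ and $L_2=t_2^\top\tilde Y$ with bounded vectors $t_1,t_2\perp v_j(A)$. Then $L_1^lL_2^l$ is the inner product of $\Phi(\Pi_j(A)\tilde Y)$ with $\sqrt{(2l)!}\,t_1^{\otimes l}\otimes t_2^{\otimes l}$. Applying (4) at $z=0$ and $z=e_k$ gives

$$\big|\Delta_j\Delta_k\mathbb E[L_1^lL_2^l]\big|\le C\,T(A),\qquad 1\le l\le r.$$

**Step 3: Induct on the order.** Write $D_a=D_{j,a}$ and $\sigma_a=\sigma_{j,a}$. By (5), this double difference equals

$$\sum_{a,b=1}^l\binom la\binom lb\,q_i^a(-q_j)^{l-a}\Big(-\frac{q_k}{q_i}\Big)^{l-b}\,\mathbb E\Big[D_aD_b\,\mathbb E[U_i(0)^{2l-a-b}\mid\xi]\Big].$$

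The term $a=b=l$ is $q_i^l\sigma_l^2$. In the others, the expectation is at most $\sigma_a\sigma_b$ in absolute value, since $|U_i(0)|\le1$. Hence

$$\omega^l\sigma_l^2\le C\,T(A)+C\sum_{\substack{1\le a,b\le l\\(a,b)\ne(l,l)}}\omega^a\sigma_a\sigma_b. \tag{6}$$

Put $x_a=\omega^a\sigma_a$ and multiply (6) by $\omega^l$. As $\omega$ is bounded, $\omega^l\le C\omega^b$ for $1\le b\le l$. Therefore

$$x_l^2\le C\omega T(A)+C\sum_{(a,b)\ne(l,l)}x_ax_b\le C\omega T(A)+\tfrac12x_l^2+C\sum_{a<l}x_a^2.$$

By induction, $x_l^2\le C\omega T(A)$, that is, $\omega^{2l-1}\sigma_l^2\le CT(A)$ for all $l\le r$. Choose $l$ with $\sigma_l\ge\eta$, and use $\omega^{2r-1}\le C\omega^{2l-1}$. This proves the first claim.

**Step 4: Correlated responses.** Now choose $k\ne j$ with $|\operatorname{Cov}(\tau_j,\tau_k)|\ge\eta^2$. If $k\ne i$, then $\Delta_j\Delta_k\mathbb E[L_1L_2]=q_i\operatorname{Cov}(\tau_j,\tau_k)$. If $k=i$, then $\Delta_j\Delta_k\mathbb E[L_1^2]=-2q_iq_j\operatorname{Cov}(\tau_j,\tau_k)$.

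To bound $q_j$ from below, let $x=v_j(A)$. Lemma A.1(a) and $x_j=1+(Ax)_j$ give $|x_j|\ge1/2$. Hence $|q_j|=|x_j-(Bx)_j|\ge(1-\rho)/2$. In both cases, the argument of Step 2 gives $\eta^2\omega\le CT(A)$. ∎

**Proof of Theorem 4.1**

By Markov's inequality, $\varepsilon_N\le\sqrt{C_0/(\alpha N)}$ with probability at least $1-\alpha$. On this event, $B\in\hat{\mathcal C}$ because $T(B)=0$. This proves (i).

On the same event, every $A\in\hat{\mathcal C}$ has $T(A)\le4\sqrt{C_0/(\alpha N)}$, so Lemma B.2 bounds the diameter. Finally,

$$T(\hat B)\le\hat T(\hat B)+2\varepsilon_N\le\hat T(B)+2\varepsilon_N\le4\varepsilon_N.$$

Lemma B.2 gives $\|\hat B-B\|_\infty\le C(\varepsilon_N/\eta^2)^{1/(2r-1)}$. Jensen's inequality and Lemma B.1 complete the proof of (ii) and (iii). ∎

### B.2 Minimax Lower Bound

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. For $s>0$, put

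$$\beta_s=\frac{(m-1)s}{1+(m-1)s},\qquad\chi=\frac{1+ms}{1+(m-1)s}\in[1,2].$$

Using $J^2=mJ$, one checks that

$$(I-\beta_sG_c)(I+sJ)=\chi I. \tag{7}$$

**Lemma B.3.** *Fix $m\ge3$, $r\ge1$ and an integer $\kappa\ge2mr$. There are positive constants $s_0,\theta_0,c_1,C$, depending only on $(m,r,\kappa)$, with the following property. For $0<s\le s_0$ and $0<\theta\le\theta_0$, there are two structures, with peer matrices $0$ and $\beta_sG_c$, such that:*

*(a) in each, the types are conditionally i.i.d. and bounded by one, $\sigma_{j,r}\ge c_1\theta$, and $\mu_i(z)$ depends only on $z_i$;*

*(b) for every $z$, their laws of $Y(z)$ satisfy $h^2\le C(\theta^4s^{4r-2}+s^\kappa)$.*

*Proof.* Up to scale, the outcome will be a lattice vector $W\in\{0,\dots,r\}^m$ plus a common location. The matrix $I+sJ$ adds $s|W|$ to this location, where $|W|=\sum_iW_i$. We first write down two nearly equal candidate densities. We then show that each becomes a mixture of i.i.d. laws once its own peer effect is removed. The two structures are indexed by $\iota\in\{0,1\}$.

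**Step 1: Notation for shifts.** Let $\varphi(u)=1-u^2$ on $\mathbb R$, and let $\lambda=Ls$. The constant $L\ge1$ is chosen in Step 3, and until then no constant depends on it. We take $s_0$ small enough that $\lambda\le1/2$.

Let $\Lambda$ and $S$ be commuting indeterminates. On polynomials in $\Lambda,S,S^{-1}$ of degree at most $mr$ in $\Lambda$, define a linear functional by

$$\langle\Lambda^\ell S^k\rangle_u=\lambda^\ell\,\varphi(u-ks)^{\kappa-\ell}.$$

It acts coefficientwise on polynomials in further variables. It satisfies $\langle S^kP\rangle_u=\langle P\rangle_{u-ks}$.

Call $u$ *admissible* if $\varphi(u)\ge\lambda$, and then write $\nu=\lambda/\varphi(u)\le1$. Let $\nabla$ be either $1-S$ or $1-S^{-1}$. For admissible $u$ and $0\le\ell,k\le mr$,

$$\langle\Lambda^\ell\rangle_u=\nu^\ell\varphi(u)^\kappa,\qquad\big|\langle\Lambda^\ell\nabla^k\rangle_u\big|\le CL^{-k}\nu^{\ell+k}\varphi(u)^\kappa. \tag{8}$$

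Indeed, up to sign, a $k$-th difference with step $s$ equals $s^k$ times the $k$-th derivative at some point $u'$ within $ks$ of $u$. The $k$-th derivative of $\varphi^{\kappa-\ell}$ is $\varphi^{\kappa-\ell-k}$ times a fixed polynomial. Also $|\varphi(u')|\le\varphi(u)+Cs\le C\varphi(u)$. The second quantity in (8) is therefore at most $C\lambda^\ell s^k\varphi(u)^{\kappa-\ell-k}$, as claimed.

**Step 2: Two nearly equal candidates.** Let $\zeta_0=1$, and let $\zeta_1,\dots,\zeta_{2r}$ be independent and uniform on $[-1,1]$. Write $\mathbb E_\circ$ for expectation under this law. Set $\theta_0=2^{-r-3}/(r+1)$ and $g_0(x)=(r+1)^{-1}\sum_{n=0}^rx^n$. Define

$$\begin{aligned}
F(x)&=g_0(x)+\theta_0\sum_{a=1}^r\zeta_a(1-x)^a,\\
H(x)&=(1-x)(1-xS)\sum_{a=2}^r\zeta_{r+a}\Lambda^{r-a}(1-x)^{a-2},\\
R^\iota(x)&=H(x)+\zeta_{r+1}\Lambda^{r-1}(1-xS^\iota),\\
P_z^\iota(x_1,\dots,x_m)&=\mathbb E_\circ\prod_{i=1}^m\big(F(x_i)+\theta z_iR^\iota(x_i)\big).
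\end{aligned}$$

When $r=1$, $H=0$. For $w\in\{0,\dots,r\}^m$, let $p_z^\iota(u,w)$ be the coefficient of $\prod_ix_i^{w_i}$ in $\langle P_z^\iota\rangle_u$.

Expand the two products in powers of $\zeta_{r+1}$. The terms of order zero agree. The terms of order one have expectation zero, because $\zeta_{r+1}$ is centered and independent of $F$ and $H$. All remaining terms contain the factor $\theta^2\Lambda^{2r-2}$. In addition, the two products agree at $S=1$. Hence $P_z^0-P_z^1$ equals $\theta^2\Lambda^{2r-2}(1-S)$ times a polynomial in the $x_i$, $\Lambda$ and $1-S$ with bounded coefficients. By (8), for admissible $u$,

$$|p_z^0(u,w)-p_z^1(u,w)|\le C\theta^2\nu^{2r-1}\varphi(u)^\kappa. \tag{9}$$

**Step 3: Represent each candidate as a mixture.** Fix $\iota$ and an admissible $u$. The function $w\mapsto p_z^\iota(u+\iota s|w|,w)$ has generating polynomial

$$\big\langle P_z^\iota(S^{-\iota}x_1,\dots,S^{-\iota}x_m)\big\rangle_u.$$

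Write $y=1-x$. Take $\nabla=1-S$ if $\iota=0$, and $\nabla=1-S^{-1}$ if $\iota=1$. Under the substitution $x\mapsto S^{-\iota}x$, one of the factors $1-x$ and $1-xS$ becomes $y$, and the other becomes $y+\nabla-y\nabla$. In particular, $1-xS^\iota$ becomes $y$.

So $R^\iota(S^{-\iota}x)$ is a sum over $a=1,\dots,r$ of $\zeta_{r+a}\Lambda^{r-a}$ times a product of $a$ such factors, at least one of which is $y$. It follows that every monomial $y^n\Lambda^\ell\nabla^k$ in $R^\iota(S^{-\iota}x)$ satisfies

$$1\le n\le r,\qquad n+\ell+k\ge r. \tag{10}$$

At $\nabla=0$, this polynomial equals $\sum_{a=1}^r\zeta_{r+a}\Lambda^{r-a}y^a$. Similarly, $F(S^{-\iota}x)$ has degree at most $r$ in each of $y$ and $\nabla$, and equals $F(x)$ at $\nabla=0$.

For $d\in\{0,1\}$ and $1\le a\le r$, put

$$g_0(d,x)=g_0(x),\qquad g_a(d,x)=\theta_0y^a,\qquad g_{r+a}(d,x)=\theta d\,\nu^{r-a}y^a.$$

The polynomials $g_0,\dots,g_r$ span all polynomials of degree at most $r$. Together with the first condition in (10), this lets us write

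$$F(S^{-\iota}x)+\theta d\,R^\iota(S^{-\iota}x)=\sum_{n=0}^{2r}\Gamma_n\,g_n(d,x),$$

where each $\Gamma_n$ is a polynomial in $\Lambda/\nu$ and $\nabla/\nu$ that is free of $(d,x)$. A monomial $y^n\Lambda^\ell\nabla^k$ of $R^\iota$ contributes $\nu^{n+\ell+k-r}(\Lambda/\nu)^\ell(\nabla/\nu)^k$ to $\Gamma_{r+n}$. By (10) and $\nu\le1$, the coefficients of all the $\Gamma_n$ are bounded. Moreover, $\Gamma_n=\zeta_n$ when $\Lambda/\nu=1$ and $\nabla=0$. Thus (8) gives, for all indices $n_1,\dots,n_m$,

$$\varphi(u)^{-\kappa}\big\langle\mathbb E_\circ\,\Gamma_{n_1}\cdots\Gamma_{n_m}\big\rangle_u=\mathbb E_\circ[\zeta_{n_1}\cdots\zeta_{n_m}]+O(1/L), \tag{11}$$

uniformly in $u$, $s$ and $\theta$.

The left side of (11) is symmetric in the indices. Since $\zeta_0=1$, multisets of $m$ indices correspond one to one to monomials of degree at most $m$ in $\zeta=(\zeta_1,\dots,\zeta_{2r})$. The Gram matrix of these monomials under $\mathbb E_\circ$ is fixed and invertible. So there is a unique polynomial $\pi_u^\iota(\zeta)$ of degree at most $m$ such that the left side of (11) equals $\mathbb E_\circ[\pi_u^\iota(\zeta)\zeta_{n_1}\cdots\zeta_{n_m}]$ for all indices. It is continuous in $u$, does not depend on $z$, and satisfies $|\pi_u^\iota-1|\le C/L$ on the cube.

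Now fix $L$ so that $1/2\le\pi_u^\iota\le3/2$. With $g_{u,\zeta}=\sum_{n=0}^{2r}\zeta_ng_n$, we obtain the exact identity

$$\sum_wp_z^\iota(u+\iota s|w|,w)\prod_ix_i^{w_i}=\varphi(u)^\kappa\,\mathbb E_\circ\Big[\pi_u^\iota(\zeta)\prod_ig_{u,\zeta}(z_i,x_i)\Big]. \tag{12}$$

We have $g_{u,\zeta}(d,1)=1$. The coefficients of $(1-x)^a$ are at most $2^a$ in absolute value, so each of the $r+1$ coefficients of $g_{u,\zeta}(d,\cdot)$ is at least

$$\frac1{r+1}-2^{r+2}\theta_0=\frac1{2r+2}.$$

Hence $g_{u,\zeta}(d,\cdot)$ is a probability generating function on $\{0,\dots,r\}$.

**Step 4: Define the structures.** In structure $\iota$, draw the group effect $\xi=(u,\zeta)$ from the density on $[-1,1]^{2r+1}$ proportional to

$$\mathbf 1\{\varphi(u)\ge\lambda\}\,\varphi(u)^\kappa\,\pi_u^\iota(\zeta).$$

Given $\xi$, draw all $W_i(d)$ independently, with generating function $g_{u,\zeta}(d,\cdot)$. Let $W(z)=(W_i(z_i))_i$, let $\vec1$ be the vector of ones, and set

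$$Y(z)=\frac{W(z)+\big(u+\iota s|W(z)|\big)\vec1}{4r+4}=\frac{I+\iota sJ}{4r+4}\Big(W(z)+\frac{u\,\vec1}{1+\iota ms}\Big).$$

By (7), the $i$-th entry of $(I-\iota\beta_sG_c)Y(z)$ is

$$\frac{\chi^\iota}{4r+4}\Big(W_i(z_i)+\frac u{1+\iota ms}\Big).$$

This depends on $z$ only through $z_i$, and is at most $1/2$ in absolute value. Let $\mu_i(z)$ be its mean and $U_i(z_i)$ its deviation from the mean. Then (1) holds with conditionally i.i.d. types bounded by one.

**Step 5: Verify the heterogeneity.** Let $\partial$ be the forward difference with step one. For any polynomial $\psi$,

$$\mathbb E\big[\psi(W_j(1))-\psi(W_j(0))\mid\xi\big]=\theta\sum_{a=1}^r(-1)^a\zeta_{r+a}\,\nu^{r-a}(\partial^a\psi)(0). \tag{13}$$

The conditional density of $\zeta$ given $u$ is at least one third of the uniform density. Hence $\mathbb E\zeta_{2r}^2\ge\operatorname{Var}\zeta_{2r}\ge1/9$. Also $\mathbb E\nu^2\le Cs^2$, because $\kappa\ge2$.

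If $r=1$, then (13) gives $D_{j,1}=-\theta\chi^\iota(\zeta_2-\mathbb E\zeta_2)/8$. If $r\ge2$, then (13) with $\psi(w)=w$ shows that the means subtracted in the two arms differ by $O(\theta s)$. Replacing the treated mean with the control mean therefore changes $D_{j,r}$ by $O(\theta s)$. Applying (13) to the resulting polynomial of degree $r$ gives

$$D_{j,r}=\Big(\frac{\chi^\iota}{4r+4}\Big)^r(-1)^rr!\,\theta\zeta_{2r}+O\big(\theta(\nu+s)\big).$$

In both cases, $\sigma_{j,r}\ge c_1\theta$ once $s_0$ is small. This proves (a).

**Step 6: Bound the distance.** In both structures, $Y(z)$ is the same function of the pair $(u+\iota s|W(z)|,W(z))$. It suffices to compare the laws of this pair. By (12), its density is proportional to

$$f_\iota(u,w)=p_z^\iota(u,w)\,\mathbf 1\{\varphi(u-\iota s|w|)\ge\lambda\}.$$

Again by (12), on its support $f_\iota$ lies between two positive constant multiples of $\varphi(u-\iota s|w|)^\kappa$.

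Where both $f_0$ and $f_1$ are positive, (9) and $\kappa\ge4r-2$ give

$$\big(\sqrt{f_0}-\sqrt{f_1}\big)^2\le\frac{(f_0-f_1)^2}{f_0}\le C\theta^4\lambda^{4r-2}\varphi(u)^{\kappa-4r+2}\le C\theta^4s^{4r-2}.$$

Where exactly one is positive, one of $\varphi(u)$ and $\varphi(u-s|w|)$ is below $\lambda$. The other is then at most $\lambda+Cs$, so the positive function is at most $Cs^\kappa$.

The supports have bounded measure, and the total mass of $f_0$ is bounded away from zero. Normalizing therefore gives

$$h\le\frac{2\|\sqrt{f_0}-\sqrt{f_1}\|_2}{\|\sqrt{f_0}\|_2}\le C\big(\theta^4s^{4r-2}+s^\kappa\big)^{1/2}.$$

This proves (b). ∎

**Proof of Theorem 4.2**

Take an integer $\kappa\ge\max\{2mr,(4r-2)/(1-4\gamma)\}$, and let $\eta_0=c_1\theta_0$. Apply Lemma B.3 with

$$\theta=\eta/c_1,\qquad s=a\,(N\eta^4)^{-1/(4r-2)},$$

where $a>0$ is a small constant. Since $\eta\ge N^{-\gamma}$, we have $s\le aN^{-(1-4\gamma)/(4r-2)}$. Hence $s\le a$ and $Ns^\kappa\le a^\kappa$. For small $a$, $s\le s_0$ and $\beta_s\le\rho$. Both structures then belong to $\mathcal M(r,\eta)$ and satisfy the additional restrictions in the theorem.

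Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the sample. They have the same design, and $h^2$ is subadditive over independent observations. So, for small $a$,

$$h^2(\mathbb P_0,\mathbb P_1)\le CN\big(\theta^4s^{4r-2}+s^\kappa\big)\le C\big(a^{4r-2}+a^\kappa\big)\le\tfrac14.$$

Total variation distance is at most $h$ (Tsybakov, 2009, Section 2.4), so $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/2$. For any estimator, the triangle inequality gives

$$\mathbb E_0\|\check B\|_\infty+\mathbb E_1\|\check B-\beta_sG_c\|_\infty\ge\beta_s\int\min(d\mathbb P_0,d\mathbb P_1)\ge\beta_s/2.$$

Finally, $\beta_s\ge s$ for $m\ge3$ and $s\le1/2$. One of the two risks is therefore at least $s/4$, which proves the theorem. ∎
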